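# How Many Nuisance Parameters Can the Laplace Algorithm Integrate Out? The Threshold $N^{3/4}$ in Latent Class Logistic Regression

Claude

*Autonomous unpublished manuscript*

Summary

The Laplace algorithm of Guihenneuc-Jouyaux and Rousseau is an MCMC algorithm in which a nuisance parameter is integrated out by a Laplace approximation. We ask how fast the dimension $d$ of this parameter may grow with the number $N$ of observations. We consider finitely many latent states, each with its own logistic regression and each containing a positive fraction of the sample. The covariates are standard Gaussian, the prior is isotropic Gaussian, the state is seen through a noisy marker of known law, and $\log^2N\le d=o(N/\log N)$. Under the marginal distribution of the data, the logarithm of the integrated likelihood is underestimated by an amount of order $d^2/N$, so the approximation fails when $d\gg N^{1/2}$. Nevertheless, for any latent process, the mean total variation distance between the target of the algorithm and the true posterior is $O(d^2/N^{3/2})$. For a two-component mixture with overlapping markers and a sufficiently spread prior on the weight, we prove a lower bound of order $\min(1,d^2/N^{3/2})$. The critical dimension is then $N^{3/4}$.

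*Some key words: High-dimensional nuisance parameter; Laplace approximation; Latent variable models; Logistic regression; Markov chain Monte Carlo*

# 1 INTRODUCTION

Hierarchical models often contain many parameters of no direct interest, and an MCMC algorithm may work better if it does not have to simulate them. Consider a joint density

$$f(X|\theta,S)\,\pi(\theta)\,p(S|\lambda)\,h(\lambda),$$

where $X$ consists of $N$ observations, $S$ is a vector of latent states, $\lambda$ governs $S$, and $\theta$ is a nuisance parameter. Guihenneuc-Jouyaux and Rousseau (2005), extending an approach of DiMatteo, Genovese and Kass (2001), run a chain on $(\lambda,S)$ alone. They replace

$$g(X|S)=\int f(X|\theta,S)\pi(\theta)\,d\theta$$

by its Laplace approximation $\hat g(X|S)$. For $\theta$ of fixed dimension, they prove that the resulting target is close to the true posterior, by showing that $\hat g/g$ is close to 1 for most $S$. In their conclusion they recommend a second order term when the dimension of $\theta$ is large. This raises the question studied here: in which dimension does the uncorrected algorithm stop being valid?

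The accuracy of a single Laplace approximation in dimension $d$ is now well understood. After Shun and McCullagh (1995) and Barber, Drton and Tan (2016), Katsevich (2024) showed that $d^2/N\to0$ suffices in regular problems, logistic regression included, and cannot be relaxed in general. Tang and Reid (2021) treat marginal posterior densities for $d=O(N^a)$ with $a<1/2$. Katsevich and Katsevich (2026) go beyond $N^{1/2}$ by adding $L-1$ correction terms to $\log\hat g$, with remainder $O(d^{L+1}/N^L)$. For this remainder to vanish throughout $d\ll N^{3/4}$, two corrections are needed, involving derivatives up to order six.

We show that, in latent class logistic regression under the assumptions of Section 2.2.2, the algorithm needs no correction in that range. The error $\log(g/\hat g)$ is of order $d^2/N$ and may be nearly as large as $N^{1/2}$. Its fluctuations under the posterior of $S$ are, however, smaller by a factor $N^{-1/2}$, and only the fluctuations affect the target. We also show that the exponent $3/4$ cannot be improved.

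The principle that an error matters only through its variation is not new. It underlies the renormalised approximations of Tierney and Kadane (1986) and the conditions of Ogden (2017) on the error in the score. Katsevich and Katsevich (2026) prove a related cancellation between the expansion coefficients in a ratio of two integrals. In our problem the error must be controlled as a function of $N$ latent variables, in a dimension where no uniform approximation of $\hat g/g$ by 1 is available. We do this by turning the validity of the algorithm into an estimation problem, and by proving that one additional observation changes the error by only $O(d^2/N^2)$.

Section 2 presents the algorithm, a general criterion, and the main theorems. Section 3 describes the error within one latent state. Section 4 discusses the limits of the results. The longer proofs are in the appendices.

# 2 LAPLACE APPROXIMATION

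## 2.1 The Laplace Algorithm

Let $\hat\theta$ be the maximum likelihood estimate given $S$, let $J$ be the observed information at $\hat\theta$, and put

$$\hat g(X|S)=f(X|\hat\theta,S)\,\pi(\hat\theta)\,\det(J/2\pi)^{-1/2}.$$

This is the version of Guihenneuc-Jouyaux and Rousseau (2005). One may instead take for $\hat\theta$ the conditional posterior mode, and for $J$ the Hessian of the negative log posterior. All our results hold for both versions.

Given a set $B$ of pairs $(X,S)$ on which $\hat g$ is defined, the algorithm alternates two steps:

1. draw $\lambda$ from $h(\lambda|S)$;
2. update $S$ with target proportional to $\mathbb I_B(X,S)\,\hat g(X|S)\,p(S|\lambda)$.

Its invariant distribution is $\tilde\pi(\lambda,S|X)\propto \mathbb I_B\,\hat g(X|S)p(S|\lambda)h(\lambda)$. We write

$$b(X,S)=\log\frac{g(X|S)}{\hat g(X|S)},\qquad \mathrm{TV}(X)=\sup_A|\tilde\pi(A|X)-\pi(A|X)|,$$

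with $\mathrm{TV}(X)=1$ if $B$ excludes every $S$ of positive posterior probability. The symbols $P$ and $E$ refer to the joint law of $(\lambda,S,\theta,X)$ unless stated otherwise. Thus $E\,\mathrm{TV}(X)$ is an average under the marginal distribution of the data, the distribution also used by Guihenneuc-Jouyaux and Rousseau.

## 2.2 Validity Of The Approximation

### 2.2.1 General Case

**Theorem 1** *Suppose that $S$ takes finitely many values, and let*

$$\mathcal R(X)=\inf_{t\in\mathbb R}E\big[\,|\mathbb I_B\,e^{t-b}-1|\ \big|\,X\big].$$

*Then $\tfrac12\mathcal R(X)\le \mathrm{TV}(X)\le\mathcal R(X)$.*

*Proof of Theorem 1*: Let $H=\mathbb I_Be^{t-b}$ and $\bar H=E[H|X]$. If $\bar H=0$, both quantities equal 1. Otherwise $H/\bar H$ is the density of $\tilde\pi$ with respect to $\pi$, and

$$2\,\mathrm{TV}(X)=E\big[|H/\bar H-1|\,\big|X\big]\le E\big[|H-1|\,\big|X\big]+|\bar H-1|\le 2E\big[|H-1|\,\big|X\big].$$

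For the lower bound, choose $t$ so that $\bar H=1$. □

The algorithm is therefore valid exactly when the Laplace error can be estimated from $X$, for the loss appearing in $\mathcal R$. The estimator is only a device of proof and is never computed. The usual argument corresponds to the estimator $t=0$.

### 2.2.2 Latent Class Logistic Regression

Let $S=(S_1,\dots,S_N)\in\{1,\dots,k\}^N$ with $k$ fixed, and let $n_s$ be the number of observations in state $s$. The law $p(S|\lambda)h(\lambda)$ is arbitrary, so hidden Markov models are included. Each observation $X_i=(W_i,z_i,Y_i)$ consists of a marker, a vector of covariates and a binary outcome. The nuisance parameter is $\theta=(\theta_1,\dots,\theta_k)$, with $\theta_s\in\mathbb R^d$. Put $\psi(t)=\log(1+e^t)$.

[**A1**] Given $(\lambda,S,\theta)$, the $X_i$ are independent, $z_i\sim\mathcal N(0,I_d)$, and $Y_i$ given $z_i$ is Bernoulli with mean $\psi'(z_i^T\theta_{S_i})$. The marker $W_i$ is independent of $(z_i,Y_i)$ and has density $q_{S_i}$.

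[**A2**] The densities $q_1,\dots,q_k$ are known, fixed and linearly independent.

[**A3**] The $\theta_s$ are independent $\mathcal N(0,\sigma^2I_d/d)$ vectors, independent of $(\lambda,S)$, with $\sigma>0$ fixed.

[**A4**] $\log^2N\le d=o(N/\log N)$.

The scaling in [**A3**] keeps the linear predictors of order one. The matrix $J$ is block diagonal, with blocks $J_s$. For a fixed $\varrho\in(0,1/k)$, we use the truncation set

$$B_\varrho=\{(X,S):\ \hat\theta_s\text{ exists and }J_s\succeq\varrho N I_d\text{ for every }s\},$$

which can be checked at each iteration. All statements below are for $N$ large enough, the constants $c,C>0$ do not depend on $N$ or $d$, and

$$\delta=d^2/N^{3/2}.$$

We first give the size of the Laplace error.

**Theorem 2** *Assume* [**A1**]–[**A4**] *and $P(\min_sn_s<\varrho N)\to0$. Then, with probability tending to one,*

$$c\,d^2/N\le b(X,S)\le C\,d^2/N.$$

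When $d\gg N^{1/2}$, the set on which $\hat g/g$ is close to 1 thus has vanishing probability. The target remains accurate all the same.

**Theorem 3** *Assume* [**A1**]–[**A4**] *and take $B=B_\varrho$. There is a constant $K$, depending only on $\sigma$, such that*

$$E\,\mathrm{TV}(X)\le P\big(\min_sn_s<K\varrho N\big)+C\,\frac{d^2}{N^{3/2}}.$$

*The constant $C$ does not depend on the law of $(\lambda,S)$.*

For a hidden Markov chain whose transition probabilities are bounded below under the prior, the first term is exponentially small once $\varrho$ is small enough.

For the converse we need some uncertainty about the states.

[**H**] $k=2$, the $S_i$ are independent given $\lambda$ with $P(S_i=1|\lambda)=\lambda$, and $\int\min(q_1,q_2)>0$.

**Theorem 4** *There is $\lambda_0\in(0,1/2)$, depending only on $\sigma$, with the following property. Assume* [**A1**]–[**A4**] *and* [**H**]*, and let $h$ be a fixed density bounded below by a positive constant on $[\lambda_0,1/2]$. Then, for every choice of $B$,*

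$$E\,\mathrm{TV}(X)\ge c\min\Big(1,\frac{d^2}{N^{3/2}}\Big).$$

**Corollary 1** *Assume* [**A1**]–[**A4**] *and* [**H**]*. Let $\lambda$ be uniform on $[\lambda_0,1-\lambda_0]$ and $B=B_\varrho$ with $K\varrho<\lambda_0$. Then $E\,\mathrm{TV}(X)$ is of exact order $\min(1,d^2/N^{3/2})$. In particular, it tends to zero if and only if $d=o(N^{3/4})$.*

*Proofs*: Theorem 2 follows from Proposition 1 below. Theorems 3 and 4 are proved in Appendices C and D. The corollary combines them, since $P(\min_s n_s<K\varrho N)\le e^{-cN}$.

The idea of Theorem 3 is that, up to fluctuations of order $\delta$, the error depends only on the $2k$ numbers $n_s/N$ and $|\theta_s|$. The data determine these numbers to within $N^{-1/2}$, which is much more precise than the available estimate of $\theta$ itself. An error of size $d^2/N$ can therefore be estimated to within $\delta$. For Theorem 4, we show that the error does vary with the sizes of the states, so that each ambiguous observation contributes an uncertainty of order $d^2/N^2$. These $N$ contributions add in quadrature.

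# 3 THE ERROR WITHIN ONE STATE

Let $D=(z_j,y_j)_{j\le m}$ be a sample, and let $Z$ be the matrix with rows $z_j^T$. Put $\tau=d/\sigma^2$ and

$$\ell_j(t)=\psi(t)-y_jt,\qquad L(\theta)=\sum_j\ell_j(z_j^T\theta),\qquad V(\theta)=L(\theta)+\tfrac\tau2|\theta|^2 .$$

Let $\tau'=0$ for the maximum likelihood version and $\tau'=\tau$ for the posterior mode version, and write $\tau''=\tau-\tau'$. Then $\hat\theta$ minimises $L+\tau'|\theta|^2/2$, and $J=\nabla^2L(\hat\theta)+\tau'I$. The error is

$$b(D)=\log\int e^{-V}+V(\hat\theta)+\tfrac12\log\det(J/2\pi).$$

If $D_s$ collects the pairs $(z_i,Y_i)$ in state $s$, then $b(X,S)=\sum_sb(D_s)$.

Let $\mathcal G$ be the set of samples for which $d\le m/\log m$, $\hat\theta$ exists, and

$$\|Z\|^2\le Km,\qquad \max_j|z_j|^2\le Kd,\qquad|\hat\theta|\le K,\qquad\nabla^2L(\theta)\succeq\frac mK I\ \text{ for }|\theta-\hat\theta|\le1 .$$

Set $b^*=b$ on $\mathcal G$ and $b^*=0$ elsewhere. Now let $D$ be an independent sample from the logistic model with standard Gaussian covariates and parameter $\theta_0$. By rotation invariance, the mean of $b^*(D)$ depends on $\theta_0$ only through $r=|\theta_0|$. We denote it by $\beta(m,r)$, and write $\|\cdot\|_p$ for the $L^p$ norm.

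**Proposition 1** *Let $r\in[\sigma/2,2\sigma]$ and $\log^2m\le d\le m/(2\log m)$, with $m$ large. There are constants $K,c,C$, depending only on $\sigma$, such that:*

*(a) $P(D\notin\mathcal G)\le e^{-cd}$, and $|b^*|\le Cd^2/m$ always.*

*(b) $\|b^*(D)-\beta(m,r)\|_p\le Cp\,d^2/m^{3/2}$ for $2\le p\le c\min(\sqrt m,\,d/\log m)$.*

*(c) Adding an independent observation changes $b^*$ by at most $Cd^2/m^2$ in $L^2$. In particular $|\beta(m+1,r)-\beta(m,r)|\le Cd^2/m^2$. Moreover $|\partial_r\beta(m,r)|\le Cd^2/m$.*

*(d) If $m\to\infty$ and $r\to\sigma$, then $P\{b^*(D)\ge c\,d^2/m\}\to1$.*

The proof is in Appendices A and B. It uses leave-one-out arguments of a kind familiar in high-dimensional regression (El Karoui et al., 2013; Sáenz and Sur, 2026). It also centres expansions at the posterior mean and the averaged Hessian, which is close in spirit to the analysis of Gaussian variational inference by Katsevich and Rigollet (2024).

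Given $(S,\theta)$, each $D_s$ is a sample of this type, and $|\theta_s|\to\sigma$ in probability. Parts (a) and (d) therefore give Theorem 2.

# 4 CONCLUSIONS

In the model studied here, the Laplace algorithm remains valid well after the Laplace approximation has failed. For $N^{1/2}\ll d\ll N^{3/4}$, the integrated likelihoods are typically wrong by a diverging factor, while the posterior of $(\lambda,S)$ is asymptotically correct in total variation. A large discrepancy between $\hat g$ and $g$ is thus not in itself evidence against the algorithm.

The results have several limits. They concern the target and not the speed of the chain. They are averages over the prior rather than statements at a fixed parameter value. The Gaussian design and the isotropic prior are used to reduce the mean error to a function of two numbers per state, and the known marker laws are used to estimate those numbers. The lower bound concerns the joint posterior of $(\lambda,S)$ under [**H**].

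By Theorem 1, the same mechanism operates whenever the error can be estimated more accurately than its own size. We conjecture that adding the first correction term to $\log\hat g$ moves the threshold to $N^{5/6}$, but we have not proved this.

# APPENDIX A: ESTIMATES FOR A FIXED SAMPLE

In Appendices A and B, $\varepsilon=d/m$ is small and constants depend only on $\sigma$ and $K$. All derivatives of $\psi$ of positive order are bounded, and $|\ell_j'|\le1$.

Let $\nu\propto e^{-V}$, with mean $\bar\theta$, and let $\bar J=E_\nu\nabla^2V$. Write

$$\hat\eta_j=z_j^T\hat\theta,\qquad\bar\eta_j=z_j^T\bar\theta,\qquad a_j=\bar\eta_j-\hat\eta_j,\qquad\kappa_j=z_j^TJ^{-1}z_j,\qquad\bar\kappa_j=z_j^T\bar J^{-1}z_j .$$

On $\mathcal G$ we have $\sum_j(z_j^TAz_j)^2\le Kd\,\|AZ^T\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. This inequality and its dual give

$$\sum_j(z_j^TAz_j)^2\le K^2md\,\|A\|_F^2,\qquad\Big\|\sum_jx_jz_jz_j^T\Big\|_F\le K\sqrt{md}\,|x| .\tag{1}$$

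We use the following consequence of Milman (2009, Theorem 5.5) and of the equivalence of the Cheeger and Poincaré constants for log-concave measures. If two log-concave probability measures on $\mathbb R^d$ are within total variation distance $1/2$, their Poincaré constants agree up to a universal factor.

**Lemma 1** *Let $D\in\mathcal G$, $|z|^2\le Kd$, $v=z^T(\theta-\bar\theta)$ and $\bar\kappa=z^T\bar J^{-1}z$. Then $|\bar\theta-\hat\theta|\le1$, $\bar J\succeq mI/(2K)$, and*

$$E_\nu v^2e^{|v|}\le C\varepsilon,\qquad E_\nu v^4e^{|v|}\le C\varepsilon^2,\qquad E_\nu v^2=\bar\kappa+O(\varepsilon^2),\qquad E_\nu v^3=O(\varepsilon^2).$$

*Consequently, if the derivatives of $\Phi$ of orders 2, 3 and 4 are bounded by $Ce^{|x|}$,*

$$E_\nu\Phi(v)=\Phi(0)+\tfrac12\Phi''(0)\bar\kappa+O(\varepsilon^2).\tag{2}$$

*Proof*: Let $x=|\theta-\hat\theta|$. Since $\nabla V(\hat\theta)=\tau''\hat\theta$ has norm at most $Cd$, convexity gives

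$$(\theta-\hat\theta)^T\nabla V(\theta)\ge(m/K)\min(x^2,x)-Cdx .$$

The left side has $\nu$-mean $d$, by integration by parts, and $x\le1+\min(x^2,x)$. Hence $E_\nu\min(x^2,x)\le C\varepsilon$. The ball $\{x\le1\}$ therefore contains $\bar\theta$ and has mass at least $1/2$. This also gives the bound on $\bar J$.

The restriction of $\nu$ to the ball is $m/K$-strongly log-concave, so its Poincaré constant is at most $K/m$. By Milman's theorem,

$$\mathrm{Var}_\nu(\Phi)\le(C/m)\,E_\nu|\nabla\Phi|^2\quad\text{for every smooth }\Phi .$$

Thus $E_\nu v^2\le C\varepsilon$. A centred log-concave variable has exponential tails on the scale of its standard deviation, which gives the first two bounds.

Let $R=z^T\bar J^{-1}\nabla V-v$ and $\bar u_j=z_j^T\bar J^{-1}z$, so that $\sum_j\bar u_j^2\le C\varepsilon$. We have $E_\nu R=0$ and

$$\nabla R=(\nabla^2V-\bar J)\bar J^{-1}z=\sum_jz_j\bar u_j\{\psi''(z_j^T\theta)-E_\nu\psi''(z_j^T\theta)\}.$$

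Hence $E_\nu\nabla R=0$, and $E_\nu|\nabla R|^2\le Km\sum_j\bar u_j^2\,\mathrm{Var}_\nu\psi''(z_j^T\theta)\le Cm\varepsilon^2$. The Poincaré inequality yields $E_\nu R^2\le C\varepsilon^2$.

Integration by parts gives $E_\nu[\Phi\,(v+R)]=z^T\bar J^{-1}E_\nu\nabla\Phi$. Taking $\Phi=R$, $v$ and $v^2$ in turn,

$$E_\nu vR=-E_\nu R^2,\qquad E_\nu v^2=\bar\kappa-E_\nu vR,\qquad E_\nu v^3=-E_\nu v^2R .$$

The last two bounds follow, the second of them by the Cauchy–Schwarz inequality. Taylor's formula gives (2). □

Define

$$\mu=J^{-1}\Big\{\tau''\hat\theta+\tfrac12\sum_jz_j\psi'''(\hat\eta_j)\kappa_j\Big\},\qquad\zeta=\bar\theta-\hat\theta+\mu .$$

**Lemma 2** *For $D\in\mathcal G$:*

*(i) $|\bar\theta-\hat\theta|+|\mu|\le C\varepsilon$, and hence $\sum_ja_j^2\le Cm\varepsilon^2$.*

*(ii) $\|\bar J-J\|_F\le Cd^{3/2}$ and $\|\bar J^{-1}-J^{-1}\|_F\le C\varepsilon^2/\sqrt d$.*

*(iii) $|\zeta|\le C(\varepsilon^2+|Z^Tw|/m)$ for a vector $w$ with $|w_j|\le a_j^2$.*

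*(iv) $|b(D)|\le Cm\varepsilon^2$.*

*Proof*: (i) The identity $E_\nu\nabla V=0$ and (2) give

$$0=\nabla V(\bar\theta)+\sum_jz_j\{\tfrac12\psi'''(\bar\eta_j)\bar\kappa_j+O(\varepsilon^2)\}.\tag{3}$$

Each bracket is $O(\varepsilon)$, so $|\nabla V(\bar\theta)|\le Cd$. Also $|\nabla V(\hat\theta)|\le Cd$, and strong convexity on the ball gives $|\bar\theta-\hat\theta|\le C\varepsilon$. The bound on $\mu$ follows from $\kappa_j\le C\varepsilon$.

(ii) By (2), $\bar J-J=\tau''I+\sum_jO(|a_j|+\varepsilon)z_jz_j^T$. Apply (1) and (i), and then $\|J^{-1}\|+\|\bar J^{-1}\|\le C/m$.

(iii) Taylor's formula gives $\nabla V(\bar\theta)=J(\bar\theta-\hat\theta)+\tau''\bar\theta+Z^Tw$ with $|w_j|\le a_j^2$. Substituting in (3),

$$J\zeta=-Z^Tw-\tau''(\bar\theta-\hat\theta)+\sum_jz_j\,O(\varepsilon|a_j|+|\bar\kappa_j-\kappa_j|+\varepsilon^2).$$

By (1) and (ii), $\sum_j(\bar\kappa_j-\kappa_j)^2\le Cm\varepsilon^4$. The last two terms thus have norm at most $Cm\varepsilon^2$.

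(iv) For any Gaussian law $\gamma$ with covariance $J^{-1}$, Jensen's inequality gives

$$b(D)\ge V(\hat\theta)+d/2-E_\gamma V.\tag{4}$$

Centring $\gamma$ at $\hat\theta$ and expanding each $\ell_j$ to fourth order, we obtain

$$b(D)\ge-\tfrac\tau2\,\mathrm{tr}J^{-1}-C\sum_j\kappa_j^2 .\tag{5}$$

This holds whenever $\hat\theta$ exists and $J\succ0$, and it gives the lower bound on $\mathcal G$.

For the upper bound, let $\Sigma$ be the covariance of $\nu$. Lemma 1 gives $E_\nu V=V(\bar\theta)+\frac12\mathrm{tr}(\bar J\Sigma)+O(m\varepsilon^2)$. The entropy of $\nu$ is at most its cross-entropy with $\mathcal N(\bar\theta,\bar J^{-1})$, namely $\frac12\mathrm{tr}(\bar J\Sigma)-\frac12\log\det(\bar J/2\pi)$. Since $\log\int e^{-V}$ equals the entropy minus $E_\nu V$,

$$b(D)\le V(\hat\theta)-V(\bar\theta)+\tfrac12\log(\det J/\det\bar J)+Cm\varepsilon^2 .$$

By convexity, $V(\hat\theta)-V(\bar\theta)\le Cd\varepsilon$. Finally, $\log(\det J/\det\bar J)\le\mathrm{tr}\{\bar J^{-1}(J-\bar J)\}\le Cd^2/m$ by (ii). □

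The next lemma contains the main cancellation.

**Lemma 3** *Let $D\in\mathcal G$. There is a function $\Lambda\ge0$, depending on $D$, with $\|\Lambda(z)\|_p\le Cp\,\varepsilon^2$ for $z\sim\mathcal N(0,I_d)$ and $2\le p\le\sqrt m$, such that the following holds. If $D^+$ is obtained by adding $(z,y)$ with $|z|^2\le Kd$, then*

$$|b(D^+)-b(D)|\le|z^T\zeta|+\Lambda(z),\qquad|z^T(\bar\theta^+-\bar\theta)|+|z^T(\hat\theta^+-\hat\theta)|\le C\varepsilon .$$

*Proof*: Let $\ell$ be the loss of the new observation. Define $\hat\eta,\bar\eta,a,\kappa,\bar\kappa$ for $z$ as they were defined for $z_j$, using the sample $D$. When no argument is shown, $\ell$ and its derivatives are evaluated at $\hat\eta$. We treat the three terms of $b$ in turn.

*The integral.* Apply (2) to $\Phi(v)=\exp\{\ell(\bar\eta)-\ell(\bar\eta+v)\}$, and expand $\bar\eta$ around $\hat\eta$:

$$\log\frac{\int e^{-V^+}}{\int e^{-V}}=-\ell-\ell'a+\tfrac12(\ell'^2-\ell'')\kappa+O(\varepsilon^2+a^2+|\bar\kappa-\kappa|).\tag{6}$$

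Also $z^T(\bar\theta^+-\bar\theta)=E_\nu[v(\Phi(v)-1)]/E_\nu\Phi(v)=O(\varepsilon)$.

*The value at the optimum.* The new observation changes the gradient at $\hat\theta$ by at most $|z|$. By strong convexity, $\xi=\hat\theta^+-\hat\theta$ exists and $|\xi|\le C\sqrt d/m$. Put $t_j=z_j^T\xi$, $t_0=z^T\xi$ and $u_j=z_j^TJ^{-1}z$. All these numbers are $O(\varepsilon)$, and $\sum_{j\ge1}t_j^2\le C\varepsilon$. The first order condition reads

$$J\xi=-\ell'(\hat\eta+t_0)\,z-Z^Tw',\qquad|w'_j|\le t_j^2 .\tag{7}$$

Multiplying by $z^TJ^{-1}$ and by $\xi^T$ gives $t_0=-\ell'\kappa+O(\varepsilon^2)$ and $\xi^TJ\xi=-\ell't_0+O(\varepsilon^2)$. Since $\sum_j|t_j|^3+\tau|\xi|^2\le C\varepsilon^2$, Taylor's formula yields

$$V^+(\hat\theta^+)-V(\hat\theta)=\ell-\tfrac12\ell'^2\kappa+\tau''\hat\theta^T\xi+O(\varepsilon^2).\tag{8}$$

*The determinant.* We have

$$J^+-J=\ell''(\hat\eta+t_0)zz^T+\sum_j\{\psi'''(\hat\eta_j)t_j+O(t_j^2)\}z_jz_j^T .$$

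By (1), its Frobenius norm is at most $Cd$. The quadratic remainder of the log determinant is therefore $O(\varepsilon^2)$, and

$$\tfrac12\log\frac{\det J^+}{\det J}=\tfrac12\ell''\kappa+\tfrac12\sum_j\psi'''(\hat\eta_j)\kappa_jt_j+O(\varepsilon^2).\tag{9}$$

In the sum of (6), (8) and (9), the terms in $\ell$, $\ell'^2\kappa$ and $\ell''\kappa$ cancel. What remains, apart from the remainders, is $-\ell'a+\mu^TJ\xi$. By (7),

$$b(D^+)-b(D)=-\ell'z^T\zeta+O\Big(\varepsilon^2+a^2+(z^T\mu)^2+|\bar\kappa-\kappa|+\sum_j|z_j^T\mu|\,t_j^2\Big).$$

To bound the last sum, let $e=ZJ^{-1}Z^Tw'$. By (7), $t_j=-\ell'(\hat\eta+t_0)u_j-e_j$, so $|e_j|\le C\varepsilon$ and $t_j^2\le2u_j^2+2e_j^2$. Then

$$|e|\le C|w'|\le C\Big(\sum_ju_j^4\Big)^{1/2}+C\varepsilon|e| ,$$

whence $|e|^2\le C\sum_ju_j^4$. As $|z_j^T\mu|\le C\sqrt d$, we may take $\Lambda(z)=C(\varepsilon^2+z^TMz+\sqrt d\sum_ju_j^4)$, where

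$$M=(\bar\theta-\hat\theta)(\bar\theta-\hat\theta)^T+\mu\mu^T+\big|\bar J^{-1}-J^{-1}\big|+\sum_j|z_j^T\mu|\,J^{-1}z_jz_j^TJ^{-1}$$

and the third term is the matrix absolute value.

By Lemma 2, $\sum_j|z_j^T\mu|\le Cm\varepsilon$, and $|J^{-1}z_j|^2\le C\varepsilon/m$. Hence $M\succeq0$ has trace at most $C\varepsilon^2$, and $\|z^TMz\|_p\le Cp\varepsilon^2$ for Gaussian $z$. Each $u_j$ is then Gaussian with variance at most $C\varepsilon/m$. For $p\le\sqrt m$, it follows that $\sqrt d\,\|\sum_ju_j^4\|_p\le C\sqrt d\,p^2\varepsilon^2/m\le Cp\varepsilon^2$. □

# APPENDIX B: PROOF OF PROPOSITION 1

The estimates below also apply to samples whose size differs from $m$ by one or two. Standard Gaussian and sub-Gaussian tail bounds are used as in Vershynin (2018).

*Part (a).* Outside an event of probability $e^{-cd}$, we have $\|Z\|\le3\sqrt m$ and $\max_j|z_j|^2\le2d$.

For an $m'\times d$ standard Gaussian matrix, the least singular value is below $\sqrt{m'}-\sqrt d-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Fix a small absolute constant $\omega>0$. By a union bound, with probability $1-e^{-cm}$, every submatrix of $Z$ with at least $(1-\omega)m$ rows has least singular value at least $\sqrt m/2$.

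If $|\theta|\le2\sigma+2$, at most $\omega m$ indices satisfy $|z_j^T\theta|>3(2\sigma+2)/\sqrt\omega$. On the other indices $\psi''(z_j^T\theta)$ is bounded below. Hence $\nabla^2L\succeq cmI$ on this ball.

The vector $\nabla L(\theta_0)$ is a sum of independent centred sub-Gaussian vectors, so its norm is at most $C\sqrt{md}$ with probability $1-e^{-d}$. Strong convexity then shows that $\hat\theta$ exists and

$$|\hat\theta-\theta_0|\le C\sqrt\varepsilon .\tag{10}$$

Thus $D\in\mathcal G$ for a suitable $K=K(\sigma)$. The bound on $b^*$ is Lemma 2(iv).

*Moments of $\zeta$.* Set $a_j$, $w$ and $\zeta$ equal to zero outside $\mathcal G$. Let $D_{-j}$ be $D$ without observation $j$. When $D$ and $D_{-j}$ both belong to $\mathcal G$, Lemma 3 gives

$$a_j=z_j^T(\bar\theta_{-j}-\hat\theta_{-j})+O(\varepsilon),$$

where $z_j$ is independent of the vector in parentheses, whose norm is at most $C\varepsilon$. In every case $|a_j|\le C\sqrt d\,\varepsilon$. Hence, for all $p\ge2$,

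$$\|a_j\|_p\le C\varepsilon(\sqrt p+\sqrt d\,e^{-cd/p})\le C\varepsilon\sqrt p .$$

Let $Q=\varepsilon^{-2}(m^{-1}\sum_ja_j^4)^{1/2}$. Minkowski's inequality gives $\|Q\|_p\le Cp$. Lemma 2(i) gives $Q\le C\max_j|a_j|/\varepsilon$, and so also $\|Q\|_p\le C\sqrt{p+\log m}$.

Fix $2\le p\le d$, and let

$$\Gamma=\sup_{|u|=1}\mathrm{dist}\big(Zu,[-\sqrt p,\sqrt p\,]^m\big)=\sup_{|u|=1,\ |x|\le1}\Big(x^TZu-\sqrt p\sum_j|x_j|\Big).$$

Then

$$|Z^Tw|\le\sqrt p\sum_j|w_j|+\Gamma|w|\le Cm\varepsilon^2\big(\sqrt p+\Gamma Q/\sqrt m\big).$$

For independent standard Gaussian vectors $G'$ and $G''$, the process $x^TG'+u^TG''$ has increments at least as large as those of $x^TZu$ on this index set. The Sudakov–Fernique inequality for processes with equal means (Adler and Taylor, 2007, Theorem 2.2.3) gives

$$E\Gamma\le E\,\mathrm{dist}\big(G',[-\sqrt p,\sqrt p\,]^m\big)+E|G''|\le\sqrt m\,e^{-p/4}+\sqrt d .$$

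Since $\Gamma$ is a 1-Lipschitz function of $Z$, we obtain $\|\Gamma\|_{2p}\le\sqrt m\,(e^{-p/4}+C\sqrt\varepsilon)$. Now use Hölder's inequality, the two bounds on $Q$, Lemma 2(iii) and $\varepsilon\log m\le1$:

$$\big\|\,|\zeta|\,\big\|_p\le C\varepsilon^2\Big(\sqrt p+pe^{-p/4}+\sqrt{\varepsilon(p+\log m)}\Big)\le C\sqrt p\,\varepsilon^2 .\tag{11}$$

*Part (b).* Let $\Delta_j=b^*(D)-b^*(D_{-j})$. We always have $|\Delta_j|\le Cm\varepsilon^2$. The event that $D$ or $D_{-j}$ lies outside $\mathcal G$ therefore contributes at most $Cm\varepsilon^2e^{-cd/p}\le C\varepsilon^2$ to the two norms below, for $p$ in the stated range. On its complement we apply Lemma 3 and (11) to $D_{-j}$, which is independent of $z_j$. This gives

$$\big\|E(\Delta_j^2|D_{-j})^{1/2}\big\|_p\le C\sqrt p\,\varepsilon^2,\qquad\|\Delta_j\|_p\le Cp\,\varepsilon^2 .\tag{12}$$

Let $\mathcal F_j$ be generated by the first $j$ observations. Then $b^*-\beta=\sum_jM_j$, with martingale differences $M_j=E(\Delta_j|\mathcal F_j)-E(\Delta_j|\mathcal F_{j-1})$. Rosenthal's inequality in the form of Pinelis (1994, Theorem 4.1) states that, for $p\ge2$,

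$$\Big\|\sum_jM_j\Big\|_p\le C\sqrt p\,\Big\|\Big\{\sum_jE(M_j^2|\mathcal F_{j-1})\Big\}^{1/2}\Big\|_p+Cp\,\big\|\max_j|M_j|\big\|_p .$$

We have $E(M_j^2|\mathcal F_{j-1})\le E\{E(\Delta_j^2|D_{-j})|\mathcal F_{j-1}\}$. By (12), the right side above is thus at most $Cp\varepsilon^2(\sqrt m+pm^{1/p})$. Since $pm^{1/p}\le C\sqrt m$ for $2\le p\le\sqrt m$, part (b) follows.

*Part (c).* The first assertion is (12) with $p=2$. The derivative $\partial_r\beta$ is the covariance of $b^*$ with the score for $r$, whose variance is at most $m/4$. By (b), $|\partial_r\beta|\le Cd^2/m$.

*Part (d).* Let $G$ be standard normal, $\alpha=E\psi''(\sigma G)$ and $\alpha_4=-E\psi''''(\sigma G)$. Gaussian integration by parts gives

$$E\,G\psi'''(\sigma G)=-\sigma\alpha_4,\qquad E\,G^2\psi''(\sigma G)=\alpha-\sigma^2\alpha_4 .$$

Since $t\psi'''(t)<0$ for $t\ne0$, we have $\alpha_4>0$.

Put $e_0=\theta_0/r$ and $G_j=z_j^Te_0$. By (10), $m^{-1}\sum_j(\hat\eta_j-\sigma G_j)^2\to0$ in probability. By (1), $J/m$ then differs from $m^{-1}\sum_j\psi''(\sigma G_j)z_jz_j^T$ by $o_P(\sqrt d)$ in Frobenius norm. The latter matrix has mean $\alpha I-\sigma^2\alpha_4e_0e_0^T$, and its mean squared Frobenius deviation is at most $3d^2/m=o(d)$. Hence $\|mJ^{-1}-I/\alpha\|_F=o_P(\sqrt d)$. Using (1) again and $|z_j|^2/d\to1$, we find, in probability,

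$$\varepsilon^{-1}\mathrm{tr}J^{-1}\to1/\alpha,\qquad m^{-1}\sum_j(\kappa_j/\varepsilon-1/\alpha)^2\to0 .$$

Apply (4) with $\gamma$ centred at $\hat\theta+t\varepsilon e_0$, for a fixed $t$. Taylor's formula gives, on $\mathcal G$,

$$\begin{aligned}-b\le{}&\tau''t\varepsilon\,e_0^T\hat\theta+\tfrac{\tau''}2\mathrm{tr}J^{-1}+C\varepsilon^3\sum_j(1+|G_j|^3)\\&+\sum_j\Big\{\tfrac12t^2\varepsilon^2G_j^2\psi''(\hat\eta_j)+\tfrac12t\varepsilon G_j\kappa_j\psi'''(\hat\eta_j)+\tfrac18\kappa_j^2\psi''''(\hat\eta_j)\Big\}.\end{aligned}$$

Let $\iota=\tau''/\tau\in\{0,1\}$. After division by $m\varepsilon^2$, the right side converges in probability to

$$\frac{\iota t}\sigma+\frac\iota{2\sigma^2\alpha}+\frac{t^2}2(\alpha-\sigma^2\alpha_4)-\frac{t\sigma\alpha_4}{2\alpha}-\frac{\alpha_4}{8\alpha^2}.$$

For $t=-\iota/(\sigma\alpha)$, this equals $-\alpha_4/(8\alpha^2)<0$ in both versions. □

# APPENDIX C: PROOF OF THEOREM 3

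Let $r_s=|\theta_s|$ and

$$\mathcal E=\{n_s\ge\varrho N\text{ and }r_s\in[\sigma/2,2\sigma]\text{ for every }s\}.$$

*An estimator of the error.* Let $\bar q=\sum_tq_t$. By [**A2**], the matrix $(\int q_sq_t/\bar q)$ is invertible. There are therefore bounded functions $\omega_s$, linear combinations of the $q_t/\bar q$, such that $\int\omega_sq_t=\mathbb I_{s=t}$.

Condition on $(S,\theta)\in\mathcal E$. Let $\hat n_s$ be the integer in $[\varrho N,N]$ nearest to $\sum_i\omega_s(W_i)$. Hoeffding's inequality gives $\|\hat n_s-n_s\|_p\le C\sqrt{pN}$. Next, put

$$U_s=\sum_i\omega_s(W_i)(2Y_i-1)z_i,\qquad O_s=\sum_i\omega_s(W_i)^2\le CN .$$

The mean of $U_s$ is $n_sA(r_s)\theta_s/r_s$, where $A(r)=E\{G\tanh(rG/2)\}$. Both $A$ and $A'$ are positive on $[\sigma/2,2\sigma]$.

Take a $k$-dimensional subspace containing $\theta_1,\dots,\theta_k$. The projection of $U_s$ on it is a sum of independent sub-Gaussian vectors, and lies within $C\sqrt{pN}$ of its mean in $L^p$. The components of the $z_i$ orthogonal to this subspace are independent of the markers and the outcomes. The squared norm of the remaining part of $U_s$ is thus $O_s$ times an independent $\chi^2_{d-k}$ variable. Consequently, for $p\ge2$,

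$$\big\|\,|U_s|^2-d\,O_s-n_s^2A(r_s)^2\big\|_p\le CpN^{3/2}.$$

Let $\hat r_s\in[\sigma/2,2\sigma]$ make $A(\hat r_s)^2$ nearest to $(|U_s|^2-dO_s)/\hat n_s^2$. Then $\|\hat r_s-r_s\|_p\le Cp/\sqrt N$. Define

$$T(X)=\sum_s\beta(\hat n_s,\hat r_s),\qquad F=\sum_sb^*(D_s),\qquad p_0=c\min(\sqrt N,\,d/\log N).$$

We always have $|T|\le Cd^2/N$. By Proposition 1(a)–(c), conditionally on any $(S,\theta)\in\mathcal E$,

$$|T-F|\le Cd^2/N,\qquad\|T-F\|_p\le Cp\,\delta\quad(1\le p\le p_0).\tag{13}$$

*The exponential moment.* Since $\mathrm{TV}\le1$, we may assume that $\delta$ is below a small constant. In particular $d\le N^{3/4}$. Expanding the exponential and using $p!\ge(p/e)^p$, we obtain from (13)

$$E\big[|e^{T-F}-1|\ \big|\,S,\theta\big]\le\sum_{1\le p\le p_0}(C\delta)^p+\sum_{p>p_0}\Big(\frac{Cd^2}{Np_0}\Big)^p\le C\delta .\tag{14}$$

For the second sum we used $d^2/(Np_0)\le C\max(\delta,d\log N/N)$, $p_0\ge4$, and $(d\log N/N)^4\le(d/N)^2\le\delta$.

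*The exceptional events.* Let $\Omega=\{\max_i|z_i|^2\le2d\}$. This event depends only on $X$, and $P(\Omega^c)\le e^{-cd}$. On $\Omega\cap B_\varrho$,

$$\varrho Nd\le\mathrm{tr}J_s\le n_sd/2+\tau d ,$$

so that $n_s\ge\varrho N$. On the same event, (5) gives $b\ge-Cd^2/N$. Hence $H=\mathbb I_{B_\varrho}e^{T-b}$ is at most $e^{Cd^2/N}$ on $\Omega$.

Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event that every $D_s$ belongs to $\mathcal G$. On $\mathcal E'$ we have $b=F$. By [**A3**] and Proposition 1(a), $(\Omega\cap B_\varrho)\setminus\mathcal E'$ has probability at most $e^{-cd}$. Theorem 1 with $t=T(X)$, together with (14), now gives

$$E\,\mathrm{TV}(X)\le P(\Omega^c)+E\big[\mathbb I_\Omega|H-1|\big]\le e^{-cd}+P(B_\varrho^c)+e^{Cd^2/N-cd}+C\delta .$$

By [**A4**], the exponential terms are $O(\delta)$. Finally, $n_s\ge K\varrho N$ and $D_s\in\mathcal G$ imply $J_s\succeq\varrho NI$. Thus $P(B_\varrho^c)\le P(\min_sn_s<K\varrho N)+e^{-cd}$. □

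# APPENDIX D: PROOF OF THEOREM 4

Here $\varepsilon=d/N$ and $F=b^*(D_1)+b^*(D_2)$, so that $|F|\le Cd$ always. Let

$$\Theta_N=\big\{\theta:\ \big||\theta_s|-\sigma\big|\le d^{-1/4}\ (s=1,2),\ \ |\theta_1^T\theta_2|\le d^{-1/4}\big\}.$$

Its prior probability tends to one. In the first three steps, $\theta\in\Theta_N$ is fixed, $E_\lambda$ denotes expectation given $(\lambda,\theta)$, and all estimates are uniform in $\theta$.

*Step 1: the mean error varies with $\lambda$.* By Proposition 1(a) and (d), there are constants $c_1,C_1$, depending only on $\sigma$, such that for each fixed $\lambda\in(0,1/2)$,

$$E_\lambda F\ge\{c_1/\lambda-2C_1-o(1)\}N\varepsilon^2,\qquad E_{1/2}F\le\{4C_1+o(1)\}N\varepsilon^2 .$$

Choose $\lambda_0<1/2$ with $c_1/\lambda_0\ge6C_1+2$. Then

$$\int_{\lambda_0}^{1/2}|\partial_\lambda E_\lambda F|\,d\lambda\ge N\varepsilon^2 .\tag{15}$$

*Step 2: a lower bound for every estimator.* Let $\lambda\in[\lambda_0,1/2]$. Form $D_s'$ from observations $2,\dots,N$, and put

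$$\phi_s(z,y)=E_\lambda\big[b^*(D_s'\cup\{(z,y)\})-b^*(D_s')\big].$$

Then $E_\lambda(F|X_i,S_i)$ equals $\phi_{S_i}(z_i,Y_i)$ plus a constant. We use the projection argument of Hájek (1968). The variables

$$\chi_i=\phi_{S_i}(z_i,Y_i)-E_\lambda\{\phi_{S_i}(z_i,Y_i)\,|\,X_i\}$$

are mutually orthogonal, are orthogonal to every function of $X$, and satisfy $E_\lambda F\chi_i=E_\lambda\chi_i^2$. Bessel's inequality gives, for every statistic $T'(X)$,

$$E_\lambda(F-T')^2\ge N\,E_\lambda\chi_1^2 .\tag{16}$$

Write $f_s(y|z)$ for the logistic probabilities with parameter $\theta_s$, and $\langle u,v\rangle=E\sum_yu(z,y)v(z,y)$ with $z\sim\mathcal N(0,I_d)$. If $p_s$ is the joint density of $X_1$ and the event $S_1=s$, then

$$E_\lambda\chi_1^2=\int(\phi_1-\phi_2)^2\frac{p_1p_2}{p_1+p_2}\ge c\,\big\langle(\phi_1-\phi_2)^2,\min(f_1,f_2)\big\rangle .\tag{17}$$

Here we used $p_1p_2/(p_1+p_2)\ge\min(p_1,p_2)/2$ and [**H**].

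*Step 3: the functions $\phi_1$ and $\phi_2$ differ.* Differentiating the product measure gives

$$\partial_\lambda E_\lambda F=N\big(\langle\phi_1,f_1\rangle-\langle\phi_2,f_2\rangle\big).$$

Both states contain at least $\lambda_0N/2$ observations, except with probability $e^{-cN}$. Proposition 1(c) therefore gives $\langle\phi_s^2,f_s\rangle\le C\varepsilon^4$.

Let $\theta_2'$ be the component of $\theta_2$ orthogonal to $\theta_1$, and let $f_2'$ be the corresponding logistic probabilities. The reflection that reverses $\theta_2'$ fixes $\theta_1$, and so leaves $\phi_1$ unchanged. It changes the sign of $f_2'-\frac12$. Hence $\langle\phi_1,f_2'-\frac12\rangle=0$. Since $|f_2-f_2'|\le|z^T(\theta_2-\theta_2')|$ and $1/f_1\le1+e^{|z^T\theta_1|}$, the Cauchy–Schwarz inequality yields

$$\big|\langle\phi_1,f_2-\tfrac12\rangle\big|\le\langle\phi_1^2,f_1\rangle^{1/2}\big\langle(f_2-f_2')^2,1/f_1\big\rangle^{1/2}\le C\varepsilon^2d^{-1/4}.$$

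The same bound holds with the indices exchanged. It follows that

$$N^{-1}\partial_\lambda E_\lambda F=\big\langle\phi_1-\phi_2,\ f_1+f_2-\tfrac12\big\rangle+o(\varepsilon^2).$$

As $\langle1,1/\min(f_1,f_2)\rangle\le C$, the Cauchy–Schwarz inequality and (17) bound the first term by $C(E_\lambda\chi_1^2)^{1/2}$. Combining this with (15) and (16), we obtain, for every statistic $T'$,

$$\int_{\lambda_0}^{1/2}E_\lambda(F-T')^2\,d\lambda\ge cN\varepsilon^4=c\,\delta^2 .\tag{18}$$

*Step 4: from squared error to total variation.* Let $P'$ be the joint law under which $\lambda$ is uniform on $[\lambda_0,1/2]$ and $\theta$ follows its prior conditioned on $\Theta_N$. Then $P'\le CP$, and $P'(F=b)\to1$. By (18), $E'(F-T')^2\ge c_2\delta^2$ for every statistic $T'$.

Let $T$ be the estimator of Appendix C, built with $\varrho=\lambda_0/2$. Since $P'(\mathcal E^c)\le e^{-cN}$, (13) gives $E'(F-T)^4\le C\delta^4$.

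The proof of Theorem 1 provides a statistic $T^*$ such that $E|\mathbb I_Be^{T^*-b}-1|\le2E\,\mathrm{TV}(X)$. Let $T'$ be the projection of $T^*$ on $[T-M\delta,T+M\delta]$, for a constant $M$. On $\{|F-T|>M\delta\}$ we have $|F-T'|\le2|F-T|$. This event therefore contributes at most $4C\delta^2/M^2$ to $E'(F-T')^2$, which is at most $c_2\delta^2/2$ for $M$ large. On its complement, $|F-T'|\le\min(|F-T^*|,2M\delta)$. Consequently

$$E'\min(|F-T^*|,2M\delta)^2\ge c_2\delta^2/2 ,$$

and so $P'(|F-T^*|\ge c\delta)\ge c$.

Finally, $|e^x-1|\ge\frac12\min(1,|x|)$ for all $x$, and $|\mathbb I_Be^{T^*-b}-1|=1$ outside $B$. Since $P'(F=b)\to1$ and $P'\le CP$, we conclude that $E\,\mathrm{TV}(X)\ge c\min(1,\delta)$. □
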